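# Exact rates for recursive local polynomial regression under long-range dependent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recursive local polynomial fits of degree $p\ge2$, that is, least squares fits whose nonnegative weights are never revised and do not depend on the responses. The design is i.i.d., the regression function $m$ has a Lipschitz $p$-th derivative, and the errors are independent of the design and have long memory with covariance exponent $D$. The nonrecursive fit estimates all the derivatives $m^{(j)}(x)$, $1\le j\le p$, with conditional mean squared errors $O(n^{-2\rho(p+1-j)})$, where $\rho=1/(2p+3)$. We prove that a recursive fit can do the same if and only if $D\ge(2p+2)/(2p+3)$. Below this threshold the best common exponent over all weights is exactly $2/\{6p+8-(2p+3)D\}$, and stretched exponential weights attain it. We also determine the exact trade-off with the rate for $m(x)$ itself. For Gaussian errors the same exponents govern almost sure convergence. The loss in mean squared error also occurs for strongly mixing data.

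**Key Words:** Derivative estimation, local polynomial fitting, long-range dependence, lower bounds, recursive least squares.

**AMS subject classification:** 62G08, 62G20, 62M10.

## 1 Introduction

A local polynomial fit estimates a regression function and its first $p$ derivatives from a single weighted least squares problem (Fan and Gijbels, 1996). If each observation keeps the bandwidth it received on arrival, the fit can be updated in constant time. Vilar and Vilar (1998) introduced such an estimator, and Vilar-Fernández and Vilar-Fernández (2000), cited below as VV, extended it to a one-parameter family of weights. Under sufficiently fast strong mixing, VV conclude that recursion changes the constants in the mean squared error but not its rate, and that the weight parameter matters little.

Related work gives a similar picture. Hall and Patil (1994) and Mokkadem, Pelletier and Slaoui (2009) study the constant factor lost by recursive density estimators. Gu and Lafferty (2012) obtain the minimax rate for sequential regression with independent data, and Yang and Yao (2023) reduce the constant loss by storing several candidate fits. Huang, Chen and Wu (2014) give limit theorems for recursive kernel density and regression estimators under short and long memory.

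For nonrecursive estimators with a random design, long memory in the errors slows the estimation of the level of $m$ (Csörgő and Mielniczuk, 1999; Masry and Mielniczuk, 1999; Yang, 2001). It need not affect the estimation of its shape (Efromovich, 1999; Kulik and Lorek, 2011) or of its derivatives (Wishart and Kulik, 2010). One might therefore expect the equality of rates found by VV to persist under much stronger dependence, at least after a change of weights.

We determine how far it persists in the setting of their simulation study, an i.i.d. design with correlated errors. For $p\ge2$ and memory beyond an explicit threshold, every choice of nonnegative weights depending only on the design loses a power of $n$ on the vector of derivatives. We find this power exactly. We know of no earlier lower bound for this class of fits that separates their rate from the nonrecursive one.

Section 2 defines the class. Section 3 gives matching bounds for the mean squared error, and Section 4 treats almost sure rates for Gaussian errors. Section 5 constructs a strongly mixing example. Proofs of the theorems are in the appendix.

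## 2 Recursive local polynomial fits

Let $Y_t=m(X_t)+\varepsilon_t$ for $t\ge1$. Fix a point $x$ and a degree $p\ge1$, and put
$$
s=p+1,\qquad u_t=X_t-x,\qquad \vec x_t=(1,u_t,\dots,u_t^p)^\top,\qquad \beta_j=m^{(j)}(x)/j!.
$$
Weighted least squares with weights $\omega_t\ge0$ gives
$$
(\widehat\beta_{n,0},\dots,\widehat\beta_{n,p})^\top=S_n^{-1}\vec T_n,\qquad S_n=\sum_{t\le n}\omega_t\vec x_t\vec x_t^\top,\qquad \vec T_n=\sum_{t\le n}\omega_tY_t\vec x_t. \tag{2.1}
$$
For a kernel $K$ and bandwidths $h_t$, write $K_t(u)=h_t^{-1}K(u/h_t)$. The nonrecursive fit uses the weights $K_n(u_t)$, which change with $n$.

We call (2.1) a *recursive fit* if the weights do not depend on $n$ and are measurable functions of the design $\mathbf X=(X_1,X_2,\dots)$. They may depend on future design points and on the true model. A recursive fit is of *kernel type* if $\omega_t=\psi_t(X_t)$ for arbitrary nonrandom Borel functions $\psi_t\ge0$.

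Forgetting factors are included. Indeed, multiplying $S_{n-1}$ and $\vec T_{n-1}$ by $c_n>0$ before the $n$-th update amounts to dividing $\omega_t$ by $c_1\cdots c_t$.

Up to a common factor, the weights of VV are
$$
\omega_t=h_t^\eta K_t(u_t),\qquad 0\le\eta\le1. \tag{2.2}
$$
We shall also use
$$
\omega_t=\exp(t^{1-\nu})\,h_t^\eta K_t(u_t),\qquad 0<\nu\le1. \tag{2.3}
$$
These weights effectively retain the last $n^\nu$ observations, and for $\nu=1$ they give the same fit as (2.2). When $h_t$ is a power of $t$, they belong to the general family of Deheuvels (1974).

## 3 Mean squared error

We use the following assumptions.

**(H1)** The $X_t$ are i.i.d. with a bounded density $f$ that is continuous and positive at $x$.

**(H2)** The errors are stationary, centred and independent of $\mathbf X$. For some $0<D<1$ and $c,C>0$, their covariance function $\gamma$ and spectral density $G$ satisfy
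$$
|\gamma(k)|\le C(1+|k|)^{-D},\qquad G(z)\ge c|z|^{D-1}\quad(0<|z|\le\pi).
$$

**(H3)** $m^{(p)}$ is Lipschitz on $[x-1,x+1]$.

**(H4)** $K$ is a Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

Fractionally integrated noise of order $(1-D)/2$ satisfies (H2). Like VV, we condition on the design, and put
$$
R_{n,j}=E\big[(\widehat\beta_{n,j}-\beta_j)^2\mid\mathbf X\big],
$$
with $R_{n,j}=\infty$ when $S_n$ is singular.

**Theorem 3.1.** *Assume* (H1)–(H4). *Let $0<\nu\le1$ and $h_t=t^{-\rho}$, where $0<\rho\le\nu/(2s+1)$. The following statements hold almost surely.*

(i) *The nonrecursive fit satisfies*
$$
R_{n,0}=O(h_n^{2s}+n^{-D}),\qquad h_n^{2j}R_{n,j}=O(h_n^{2s})\quad(1\le j\le p).
$$

(ii) *The recursive fit with weights* (2.3) *satisfies*
$$
R_{n,0}=O(h_n^{2s}+n^{-D\nu}),\qquad h_n^{2j}R_{n,j}=O\big(h_n^{2s}+n^{-2(1-\nu)-D\nu}\big)\quad(1\le j\le p).
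$$

(iii) *The recursive fit with weights* (2.2) *satisfies $\liminf n^Dh_n^{2j}R_{n,j}>0$ for every even $j\le p$.*

Part (i) is a version of the known insensitivity of derivative estimates to long memory. With $\rho=1/(2s+1)$ it gives the derivative rates that are optimal for independent data (Stone, 1980). By (ii), the weights of VV keep these rates when $D\ge2s/(2s+1)$. By (iii), they lose them for smaller $D$ when $p\ge2$.

The reason is that early observations enter with wide windows and late ones with narrow windows. A slow drift of the errors is therefore mistaken for curvature of $m$. Forgetting narrows the range of bandwidths in use, but it also reduces the sample size.

Suppose that $D<2s/(2s+1)$, and define
$$
\rho(\nu)=\frac{1-\nu+D\nu/2}{s},\qquad \rho_*=\frac{2}{6s+2-(2s+1)D},\qquad \nu_*=(2s+1)\rho_*. \tag{3.1}
$$
Then $\nu_*<1$ and $\rho(\nu_*)=\rho_*<1/(2s+1)$. For $\nu_*\le\nu\le1$ we may take $\rho=\rho(\nu)$ in Theorem 3.1(ii), which gives
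$$
R_{n,0}=O(n^{-D\nu}),\qquad R_{n,j}=O\big(n^{-2\rho(\nu)(s-j)}\big)\quad(1\le j\le p). \tag{3.2}
$$
Our main result shows that no weights improve on (3.2), even for one fixed regression function.

**Theorem 3.2.** *Assume* (H1) *and* (H2), *with $p\ge2$ and $D<2s/(2s+1)$. Let $m(x+u)=u|u|^p$. Consider the property*
$$
R_{n,j}=o\big(n^{-2\rho_*(s-j)}\big)\quad\text{for all }1\le j\le p, \tag{3.3}
$$
*and, for a given $\nu\in(\nu_*,1]$, the property*
$$
R_{n,0}=O(n^{-D\nu})\quad\text{and}\quad R_{n,j}=o\big(n^{-2\rho(\nu)(s-j)}\big)\quad\text{for all }1\le j\le p. \tag{3.4}
$$

(i) *For every recursive fit, each of* (3.3) *and* (3.4) *has probability zero.*

(ii) *For every recursive fit of kernel type, both remain false when $o$ and $O$ are replaced by $o_P$ and $O_P$.*

For $a\ge0$ and $\rho>0$, say that a fit *attains* $(a,\rho)$ if, for every $m$ satisfying (H3), almost surely
$$
R_{n,0}=O(n^{-a}),\qquad R_{n,j}=O(n^{-2\rho(s-j)})\quad(1\le j\le p).
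$$

**Corollary 3.1.** *Assume* (H1) *and* (H2), *with $p\ge2$ and $D<2s/(2s+1)$. The nonrecursive fit attains $(D,1/(2s+1))$. Some recursive fit attains $(a,\rho)$ if and only if*
$$
a\le D,\qquad \rho\le\rho_*,\qquad 2s\rho+\frac{2-D}{D}\,a\le2.
$$

The best attainable pairs form a segment. At one end are the weights of VV with the enlarged bandwidth $t^{-D/(2s)}$, which are thus optimal among the recursive fits that keep the rate $n^{-D}$ for $m(x)$. At the other end are the weights (2.3) with $\nu=\nu_*$. Table 1 gives a numerical case.

| Fit | $h_t$ | $R_{n,0}$ | $R_{n,1}$ | $R_{n,2}$ |
|---|---|---|---|---|
| Nonrecursive | $t^{-1/7}$ | $n^{-1/2}$ | $n^{-4/7}$ | $n^{-2/7}$ |
| Weights (2.2) | $t^{-1/7}$ | $n^{-1/2}$ | $n^{-3/14}$ | $n^{1/14}$ |
| Weights (2.2) | $t^{-1/12}$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/6}$ |
| Weights (2.3), $\nu=28/33$ | $t^{-4/33}$ | $n^{-14/33}$ | $n^{-16/33}$ | $n^{-8/33}$ |

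*Table 1: Upper bounds for $p=2$ and $D=1/2$. The last two rows are the ends of the optimal segment.*

Theorem 3.2 requires $p\ge2$, and it concerns the $p$ derivatives together. Neither restriction can be removed.

**Proposition 3.1.** *Assume* (H1)–(H4), *with $f$ constant near $x$.*

(i) *If $p=1$ and $K$ is symmetric, the weights* (2.2) *with $h_t=t^{-1/5}$ give $R_{n,1}=O(n^{-2/5})$ almost surely.*

(ii) *If $p\ge2$, then for each single $j\in\{1,\dots,p\}$ there is a recursive fit of kernel type with*
$$
R_{n,j}=O\big((\log n/n)^{2(s-j)/(2s+1)}\big)\quad\text{almost surely.}
$$

We do not determine whether the logarithm in (ii) is necessary.

Theorem 3.2 is a statement about the least squares recursion and does not cover all algorithms with bounded memory. For instance, one may restart at powers of two and always report the last completed fit. This stores two fits, and it keeps the rates of Theorem 3.1(i) by the same proof. Signed weights and weights that depend on the responses are also outside our class.

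## 4 Almost sure convergence

For Gaussian errors, the exponents (3.1) also describe the estimation errors themselves.

**Theorem 4.1.** *Assume* (H1) *and* (H2), *with Gaussian errors, $p\ge2$ and $D<2s/(2s+1)$.*

(i) *Under* (H3) *and* (H4), *the weights* (2.3) *with $\nu\in[\nu_*,1]$ and $h_t=t^{-\rho(\nu)}$ give, almost surely,*
$$
\widehat\beta_{n,0}-\beta_0=O\big(n^{-D\nu/2}\sqrt{\log n}\big),\qquad \widehat\beta_{n,j}-\beta_j=O\big(n^{-\rho(\nu)(s-j)}\sqrt{\log n}\big)\quad(1\le j\le p).
$$

(ii) *Let $m(x+u)=u|u|^p$ and take any recursive fit. Let $A_\nu$ be the event that $S_n$ is eventually invertible and $\widehat\beta_{n,j}-\beta_j=o(n^{-\rho(\nu)(s-j)})$ for all $1\le j\le p$. Then $P(A_{\nu_*})=0$, and for $\nu\in(\nu_*,1]$,*
$$
P\big(A_\nu\cap\{\widehat\beta_{n,0}-\beta_0=O(n^{-D\nu/2})\}\big)=0.
$$

## 5 A strongly mixing example

Assumption (H2) is compatible with strong mixing for every $D\in(0,1)$. To see this, we use a signed version of a Markov chain of Doukhan, Massart and Rio (1994).

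Let $(U_t,V_t^*,\chi_t^*)$ be i.i.d. with independent components. Here $U_t$ is uniform on $(0,1)$, $V_t^*$ has density $(D+1)v^D$ on $(0,1)$, and $\chi_t^*$ is a symmetric sign. The chain $(V_t,\chi_t)$ moves to $(V_t^*,\chi_t^*)$ if $U_t\le V_{t-1}$, and otherwise stays where it is. The density $Dv^{D-1}$, together with an independent symmetric sign, is invariant. Take the stationary chain and set $\varepsilon_t=\chi_t+e_t$, where the $e_t$ are i.i.d. standard Laplace variables independent of the chain.

The covariance of $\chi_t$ at lag $k\ge1$ is
$$
\int_0^1(1-v)^kDv^{D-1}\,dv=O(k^{-D}).
$$
It is a mixture of AR(1) covariances. Since $|1-(1-v)e^{iz}|^2\le v^2+z^2$,
$$
G(z)\ge\frac1{2\pi}\int_0^{|z|/\pi}\frac{v}{v^2+z^2}\,Dv^{D-1}\,dv\ge c|z|^{D-1}.
$$
Thus (H2) holds.

To bound the mixing coefficients, start a second chain at time $0$ from an independent stationary state, and drive it with the same innovations. It is independent of the past of the first chain. The two have merged by time $k$ if
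$$
\min_{1\le t\le k}U_t\le\min(V_0,V_0',V_1^*,\dots,V_k^*).
$$
Hence $(X_t,Y_t)$ is strongly mixing, with
$$
\alpha(k)\le2E(1-V_0)^k+kE(1-V_1^*)^k=O(k^{-D}).
$$

Now combine these errors, for $D=1/2$, with the other ingredients of the simulation in VV: the uniform design on $[0,1]$, the quartic kernel and $m(v)=\sin(5\pi v)$. Let $0<x<1$, $p=2$ and $h_t=t^{-1/7}$.

All hypotheses of their strong consistency theorem (Theorem 4.1 in VV) hold with moment index $\delta=4$. The kernel, bandwidth, smoothness and moment conditions are immediate. The logarithm of the error density is 1-Lipschitz and $|m|\le1$, so $f_{X|Y}\le e^2$. The terms of their mixing series (A8) are $O(n^{-29/28})$ up to logarithms.

Their theorem therefore gives $h_n^2(\widehat\beta_{n,2}-\beta_2)\to0$ almost surely. Nevertheless, by our Theorem 3.1, the conditional mean squared error of their estimator of $m''(x)$ grows like $n^{1/14}$. For the nonrecursive fit with the same kernel and bandwidth it is $O(n^{-2/7})$. There is no conflict with the rate theorems of VV, which assume faster mixing.

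## Appendix: proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $\mathbf e_0,\dots,\mathbf e_p$ for the coordinate vectors, and
$$
\widehat\beta_{n,j}=\sum_{t\le n}w_{j,t}Y_t,\qquad \|b\|_\gamma^2=\sum_{t,t'}b_tb_{t'}\gamma(t-t').
$$
Thus $\|w_j\|_\gamma^2$ is the conditional variance of $\widehat\beta_{n,j}$.

### A.1 Auxiliary results

**Lemma A.1.** *Under* (H2), *for every finitely supported sequence $b$, every interval $I$ of integers and every $L\ge1$,*
$$
\|b\|_2\le C\|b\|_\gamma,\qquad \Big|\sum_{t\in I}b_t\Big|\le C|I|^{D/2}\|b\|_\gamma, \tag{A.1}
$$
$$
\sum_{t,t'}|b_tb_{t'}\gamma(t-t')|\le C\big(L^{1-D}\|b\|_2^2+L^{-D}\|b\|_1^2\big). \tag{A.2}
$$

*Proof.* We have $\|b\|_\gamma^2=\int_{-\pi}^\pi|\sum_tb_te^{itz}|^2G(z)\,dz$, and $G$ is bounded below. This gives the first inequality. By Parseval's identity and the Cauchy–Schwarz inequality,
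$$
\Big|\sum_{t\in I}b_t\Big|^2\le C\|b\|_\gamma^2\int_0^\pi\min(|I|^2,z^{-2})z^{1-D}\,dz\le C|I|^D\|b\|_\gamma^2.
$$
For (A.2), split the sum according to whether $|t-t'|\le L$. ∎

We also use the inequality of Talagrand (1996), in the following special case of the version in Massart (2000).

**Theorem A.1.** *Let $Z_1,\dots,Z_n$ be independent centred vectors in a Euclidean space, with $\|Z_t\|\le B$. Put $Z=\sum Z_t$, and let $\varsigma^2$ be the largest eigenvalue of the covariance operator of $Z$. There is a universal constant $C$ such that, for all $y>0$,*
$$
P\big(\|Z\|>C(E\|Z\|+\varsigma\sqrt y+By)\big)\le e^{-y}.
$$

All our upper bounds concern fits whose weights at time $n$ are proportional to $\lambda_th^{-1}\kappa_t(u_t/h)$, with $\sum_{t\le n}\lambda_t=1$. The numbers $h,\lambda_t$ and the functions $\kappa_t$ are nonrandom and may depend on $n$. We suppose that there are numbers $N$ and $r_t$, also depending on $n$, with the following properties for large $n$.

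**(B1)** $h\le Cn^{-c}$, $\;ch^{-2s-1}\le N\le n$, and $1\le r_t\le C\min\{h^{-1},(n/t)^{1/(2s+1)}\}$.

**(B2)** $0\le\kappa_t\le Cr_t^{-1}1_{[-r_t,r_t]}$ and $0\le\lambda_t\le Cr_td_t$, where $d_t=N^{-1}e^{-c(n-t)/N}$.

**(B3)** $\lambda_t\int\kappa_t\ge c/N$ for $n-N/2\le t\le n$.

Define
$$
\xi_{t,k}=\lambda_th^{-1}\kappa_t(u_t/h)(u_t/h)^k,\qquad \mu_{t,k}=\int z^k\kappa_t(z)f(x+hz)\,dz,\qquad \zeta_{t,k}=\xi_{t,k}-\lambda_t\mu_{t,k}.
$$
The $\zeta_{t,k}$ are centred and independent over $t$. Arrows denote the vectors with components $k=0,\dots,p$. With $\widetilde S=(\sum_t\xi_{t,i+k})_{0\le i,k\le p}$, we have
$$
h^jw_{j,t}=\mathbf e_j^\top\widetilde S^{-1}\vec\xi_t. \tag{A.3}
$$

**Lemma A.2.** *Assume* (H1)–(H3) *and* (B1)–(B3).

(a) *If $|b_t|\le Cd_tr_t^s\{1+(n-t)/N\}$ for $t\le n$, then $\|b\|_1\le C$ and $\|b\|_\gamma\le CN^{-D/2}$.*

(b) *Almost surely, $\widetilde S^{-1}=O(1)$ and the conditional bias of $\widehat\beta_{n,j}$ is $O(h^{s-j})$. For fixed $v\in(0,1]$ and $k\le2p$, almost surely $\sum_{t\le vn}\zeta_{t,k}\to0$.*

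(c) *For $k\le p$, almost surely $\sum_t\zeta_{t,k}=O(h^s\sqrt{\log n})$ and $\|\zeta_{\cdot,k}\|_\gamma=O(h^s)$.*

(d) *Put $b_{t,k}=\lambda_t(\mu_{t,k}-\mu_{n,k})$. Almost surely, $R_{n,0}=O(h^{2s}+N^{-D})$ and, for $1\le j\le p$,*
$$
h^jR_{n,j}^{1/2}=O\Big(h^s+\max_{k\le p}\big\{\|b_{\cdot,k}\|_\gamma+N^{-D/2}\|b_{\cdot,k}\|_1\big\}\Big).
$$

*Proof.* We first note that
$$
\sum_{t\le n}d_tr_t^{2s}\{1+(n-t)/N\}^2\le C. \tag{A.4}
$$
Indeed, $r_t\le C$ for $t>n/2$. Since $\sum_{t\le n}r_t^{2s}\le Cn$, the terms with $t\le n/2$ contribute at most $C(n/N)^3e^{-cn/(2N)}\le C$.

(a) By (A.4), $\|b\|_1\le C$ and $\|b\|_2^2\le C/N$. Apply (A.2) with $L=N$.

(b) For $k\le2s-1$, (B1), (B2) and (A.4) give
$$
|\xi_{t,k}|\le Cd_tr_t^k/h\le Ch^{2s-k},\qquad \sum_tE|\xi_{t,k}|\le C\sum_td_tr_t^{k+1}\le C. \tag{A.5}
$$
The summands and the total variance are therefore at most $Ch$. Bernstein's inequality and the Borel–Cantelli lemma give $\sum_{t\le vn}\zeta_{t,k}\to0$ and $\sum_t|\xi_{t,k}|=O(1)$ almost surely.

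For $t\ge n-N/2$, the functions $N\lambda_t\kappa_t$ are nonnegative and uniformly bounded. They have a common bounded support and integrals at least $c$. By weak compactness, their moment matrices are uniformly positive definite. The other indices add positive semidefinite matrices to $E\widetilde S$. By (H1), the least eigenvalue of $E\widetilde S$ is thus bounded below for large $n$, and $\widetilde S^{-1}=O(1)$.

The fit reproduces polynomials of degree $p$. By (H3) and (A.3), its bias is therefore $O(h^{s-j}\sum_{k\le p}\sum_t|\xi_{t,k+s}|)=O(h^{s-j})$.

(c) Let $v_t=E\zeta_{t,k}^2$. By (A.4) and (A.5),
$$
|\zeta_{t,k}|\le Ch^{s+1},\qquad \sum_tv_t\le Ch^{-1}\sum_td_t^2r_t^{2k+1}\le\frac{C}{Nh}\le Ch^{2s}.
$$
Bernstein's inequality gives the first claim.

For the second, apply Theorem A.1 in $(\mathbb R^n,\|\cdot\|_\gamma)$, with $Z_t$ equal to $\zeta_{t,k}$ times the $t$-th coordinate vector. Then $B\le Ch^{s+1}$ and $E\|Z\|_\gamma^2=\gamma(0)\sum v_t\le Ch^{2s}$. Bound the largest eigenvalue by the Hilbert–Schmidt norm, and use (A.2) with $L=1/h$ and $v_t\le Ch^{2s+2}$. This gives
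$$
\varsigma^4\le\sum_{t,t'}v_tv_{t'}\gamma(t-t')^2\le Ch^{4s+D}.
$$
Take $y=2\log n$ and apply the Borel–Cantelli lemma.

(d) Since $|\lambda_t\mu_{t,k}|\le Cd_tr_t^s$ for $k\le p$, the bound for $R_{n,0}$ follows from (A.3) and (a)–(c).

For $j\ge1$, the identity $\sum_i\vec\xi_i=\widetilde S\mathbf e_0$ allows us to replace $\vec\xi_t$ in (A.3) by
$$
\vec\xi_t-\lambda_t\sum_i\vec\xi_i=\vec\zeta_t+\vec b_t-\lambda_t\sum_i(\vec\zeta_i+\vec b_i).
$$
By (a), $\|\lambda\|_\gamma\le CN^{-D/2}$. Since $N^{-D/2}\sqrt{\log n}\to0$, the claim follows from (b) and (c). ∎

### A.2 Proof of Theorem 3.1

Throughout this proof, $h=h_n$.

(i) Take $N=n$, $\lambda_t=1/n$, $r_t=1$ and $\kappa_t=K$. Then $b_{t,k}=0$ in Lemma A.2(d).

(ii) Take $N=n^\nu$, $r_t=(n/t)^\rho$ and $\kappa_t(z)=r_t^{-1}K(z/r_t)$. Let $\lambda_t$ be proportional to $a_t=h_t^\eta\exp(t^{1-\nu})$.

Concavity of $t^{1-\nu}$ gives $a_t/a_n\le Cr_te^{-c(n-t)/N}$; for $\nu=1$ this is trivial. Also $a_t/a_n\ge e^{-1}$ when $n-t\le N/2$. By (A.4), $\sum_ta_t\asymp Na_n$, and (B1)–(B3) hold.

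For $k\le p$ we have
$$
|\mu_{t,k}-\mu_{n,k}|\le Cr_t^k(n-t)/n.
$$
For $t>n/2$ this follows from the Lipschitz property of $K$ and the bound $r_t-1\le C(n-t)/n$. For $t\le n/2$ it follows from $|\mu_{t,k}|\le Cr_t^k$.

Lemma A.2(a) therefore applies to $(n/N)b_{\cdot,k}$. Part (d) gives the bound for $R_{n,0}$ and
$$
h^jR_{n,j}^{1/2}=O\big(h^s+(N/n)N^{-D/2}\big),
$$
as required.

(iii) Use the notation of (ii) with $\nu=1$. For $k\le2p$ we have $\rho(\eta+k)<1$. By Lemma A.2(b) and (H1), for fixed $v\in(0,1]$,
$$
\sum_{t\le vn}\xi_{t,k}\to c_kv^{1-\rho(\eta+k)}\quad\text{a.s.},\qquad c_k=\frac{(1-\rho\eta)f(x)}{1-\rho(\eta+k)}\int z^kK(z)\,dz.
$$
The matrix $S=(c_{i+k})$ is positive definite by Lemma A.2(b). By (A.3),
$$
h^j\sum_{t\le vn}w_{j,t}\to\sum_{k=0}^p(S^{-1})_{jk}\,c_k\,v^{1-\rho(\eta+k)}\quad\text{a.s.}
$$
The powers of $v$ are distinct, and for even $j$ the coefficient with $k=j$ is positive. Hence the limit is nonzero for some $v$. By (A.1), eventually $h^j\|w_j\|_\gamma\ge cn^{-D/2}$. ∎

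### A.3 Proof of Theorem 3.2

We follow the weighted variance of the design points. Accurate derivative estimates force this variance to be small, but they also limit how fast it can decrease.

Suppose that $S_n$ is invertible. Put $W=\sum_{t\le n}\omega_t$ and $\pi_t=\omega_t/W$, and write $\pi[\cdot]$ for averages with these weights. Define
$$
\bar u=\pi[u],\qquad \sigma_n^2=\pi[(u-\bar u)^2]>0,\qquad y_t=\frac{u_t-\bar u}{\sigma_n},\qquad \Delta=\Delta_n=\max_{1\le j\le p}R_{n,j}^{1/(2(s-j))}.
$$
Let $\phi(u)=u|u|^p$. All the $\beta_j$ vanish, so
$$
\Big|\sum_tw_{j,t}\phi(u_t)\Big|\le\Delta^{s-j},\qquad \|w_j\|_\gamma\le\Delta^{s-j}\qquad(1\le j\le p). \tag{A.6}
$$
Moreover, $S_n(w_{0,t},\dots,w_{p,t})^\top=\omega_t\vec x_t$. Hence every polynomial $P$ of degree at most $p$ satisfies
$$
\pi_tP(u_t)=\sum_{j=0}^p\pi[P(u)u^j]\,w_{j,t}. \tag{A.7}
$$
Steps 1–3 are deterministic, and their constants depend on neither the design nor the weights.

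STEP 1: We show that
$$
\pi[(1+y^2)|u|^j]\le C\Delta^j\quad(1\le j\le p),\qquad\text{and hence}\qquad \sigma_n^2\le C\Delta^2. \tag{A.8}
$$

Let $Q$ give mass $\pi_t\pi_{t'}(u_t-u_{t'})^2/(2\sigma_n^2)$ to the pair $(t,t')$. It is a probability measure whose marginals are $\pi_t(1+y_t^2)/2$. For any function $g$,
$$
\pi[(u-\bar u)g(u)]=\sigma_n^2\,E_Q\frac{g(u)-g(u')}{u-u'}.
$$
Put $M=\max(|u|,|u'|)$ and $B=(E_QM^p)^{1/p}$. The divided difference is at most $jM^{j-1}$ in absolute value when $g(u)=u^j$. It is at least $M^p/2$ when $g=\phi$, as one sees by treating equal and opposite signs of $u$ and $u'$ separately.

Take $P(u)=u-\bar u$ in (A.7), so that the term $j=0$ vanishes. Multiply by $\phi(u_t)$, sum over $t$ and divide by $\sigma_n^2$. By (A.6) and Hölder's inequality,
$$
\tfrac12B^p\le\sum_{j=1}^pjB^{j-1}\Delta^{p+1-j}.
$$
If $B\ge\Delta$, the right side is at most $\frac12p(p+1)B^{p-1}\Delta$. So in every case $B\le p(p+1)\Delta$. Since $\pi[(1+y^2)|u|^j]\le2B^j$ and $p\ge2$, (A.8) follows.

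STEP 2: We show that
$$
\|\pi y\|_\gamma+\|\pi(y^2-1)\|_\gamma\le C\Delta^s,\qquad \|\pi\|_\gamma\le R_{n,0}^{1/2}+C\Delta^s, \tag{A.9}
$$
$$
\|\pi(1+y^2)\|_2\le C\Delta^s, \tag{A.10}
$$
where sequences are multiplied termwise.

Apply (A.7) to the polynomials $y$, $y^2-1$ and $1$, which is allowed because $p\ge2$. Each is bounded in absolute value by $1+y^2$, and the first two have $\pi$-mean zero. Then (A.6) and (A.8) give (A.9). To obtain (A.10), use the first part of (A.1) and the inequality
$$
1+y^2=2|y|+(|y|-1)^2\le2|y|+|y^2-1|.
$$

STEP 3: Let $k<n$, with $S_k$ invertible. Put $I=\{k+1,\dots,n\}$ and $\tau=\sum_{t\in I}\pi_t$. We show that
$$
\tau\le\tfrac12\quad\Longrightarrow\quad\log\sigma_k^2-\log\sigma_n^2\le C(n-k)^{D/2}\Delta_n^s. \tag{A.11}
$$

Because the fit is recursive, its normalized weights at time $k$ are $\pi_t/(1-\tau)$. A variance is at most the second moment about any point. Hence
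$$
\frac{\sigma_k^2}{\sigma_n^2}\le\frac{1-\sum_{t\in I}\pi_ty_t^2}{1-\tau}=1-\frac{\sum_{t\in I}\pi_t(y_t^2-1)}{1-\tau}.
$$
Now (A.1) and (A.9) give (A.11).

STEP 4: We prove part (i). Put $\nu=\nu_*$ in case (3.3), and put $\rho=\rho(\nu)$ in both cases. Either property implies $\Delta_n=o(n^{-\rho})$. For $0<\epsilon\le1/4$, take
$$
k=k(n)=n-\lceil\epsilon n^\nu\rceil.
$$
We first check that $\tau\le1/2$ for large $n$.

In case (3.3), take $\epsilon=1/4$ and let $J_n=\#\{t\in I:|u_t|\le n^{-\rho}\}$. This is a binomial variable with mean $O(n^{\nu-\rho})=O(n^{2s\rho})$. By Chernoff's bound, $J_n=O(n^{2s\rho})$ outside a null set of designs. Split $I$ according to whether $|u_t|\le n^{-\rho}$. By (A.8) and (A.10),
$$
\tau\le J_n^{1/2}\|\pi\|_2+n^\rho\pi[|u|]\le CJ_n^{1/2}\Delta_n^s+Cn^\rho\Delta_n\to0. \tag{A.12}
$$

In case (3.4), (A.1) and (A.9) give, for large $n$,
$$
\tau\le C\epsilon^{D/2}n^{D\nu/2}\big(R_{n,0}^{1/2}+\Delta_n^s\big). \tag{A.13}
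$$
Since $s\rho\ge D\nu/2$, this is eventually at most $1/2$ if $\epsilon$ is small enough. Here $\epsilon$ may depend on the design.

Write $L_n=\log\sigma_n^2$. By (A.11) and (3.1),
$$
L_{k(n)}-L_n\le o(n^{D\nu/2-s\rho})=o(n^{\nu-1}). \tag{A.14}
$$
On the other hand, $\log n-\log k(n)\ge\epsilon n^{\nu-1}$. So, for all $n$ beyond some large $n_0$,
$$
L_n+\rho\log n\ge L_{k(n)}+\rho\log k(n).
$$
Iterating until the index falls in $[n_0/2,n_0)$ shows that $L_n+\rho\log n$ is bounded below. But (A.8) gives $L_n\le-2\rho\log n$ for large $n$. This contradiction proves (i).

STEP 5: Let the fit be of kernel type, and suppose that $\Delta_n=o_P(n^{-\rho})$. Put $L_n=0$ when $S_n$ is singular, an event whose probability tends to zero. Let $\bar L_n$ be a median of $L_n$. We show that
$$
L_n-\bar L_n=o_P(n^{-s\rho}). \tag{A.15}
$$

Mark the quantities computed from an independent copy of the design with primes. Pool the two samples with weights $\omega_t/(W+W')$ and $\omega_t'/(W+W')$. Let $\tilde u$ and $\tilde\sigma$ be the pooled mean and standard deviation. On the event that they are defined and $\tilde\sigma>0$, put $z_t=(u_t-\tilde u)/\tilde\sigma$, $z_t'=(u_t'-\tilde u)/\tilde\sigma$, and
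$$
F_i=\sum_t\frac{\omega_tz_t^i-\omega_t'(z_t')^i}{W+W'}\quad(i=0,1,2),\qquad
V^2=\sum_t\frac{\omega_t^2(1+z_t^2)^2+(\omega_t')^2\{1+(z_t')^2\}^2}{(W+W')^2}.
$$

Exchanging $X_t$ and $X_t'$ preserves the joint law. Since $\omega_t=\psi_t(X_t)$, it leaves $W+W'$, $\tilde u$, $\tilde\sigma$ and $V$ unchanged, and it reverses the sign of the $t$-th term of $F_i$. Chebyshev's inequality for independent random exchanges therefore gives $P(|F_i|>AV)\le2/A^2$ for all $A>0$.

Suppose now that $S_n$ and $S_n'$ are invertible. Write $z_t=a+by_t$, where $b=\sigma_n/\tilde\sigma$, and put $\theta=W/(W+W')$. The pooled mean of $1+z^2$ is $2$, so $\theta(1+a^2+b^2)\le2$. Also $1+z_t^2\le(1+a^2+b^2)(1+y_t^2)$. Thus
$$
\frac{\omega_t(1+z_t^2)}{W+W'}\le2\pi_t(1+y_t^2).
$$
The same holds for the copy. By (A.10), $V=o_P(n^{-s\rho})$, and so $F_i=o_P(n^{-s\rho})$.

The pooled moments of $z$ of orders $0,1,2$ are $1,0,1$. Therefore
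$$
2\theta=1+F_0,\qquad 2\theta a=F_1,\qquad 2\theta(a^2+b^2)=1+F_2.
$$
It follows that $b^2=1+o_P(n^{-s\rho})$, and likewise for the copy. Hence $L_n-L_n'=o_P(n^{-s\rho})$. The symmetrization inequality $P(|L_n-\bar L_n|>v)\le2P(|L_n-L_n'|>v)$ now gives (A.15).

STEP 6: We prove part (ii). Suppose that (3.3) or (3.4) holds in probability, and keep the notation of Step 4. By (A.12) or (A.13), there is a fixed $\epsilon$ such that $P(\tau\le1/2)\ge1/2$ for large $n$.

Combine (A.11) on this event with (A.15) at the times $n$ and $k(n)$. Since $s\rho\ge1-\nu$, the nonrandom sequence $\bar L_n$ satisfies (A.14). By (A.8), it also satisfies $\bar L_n\le-2\rho\log n$ for large $n$. The iteration in Step 4 again gives a contradiction. ∎

### A.4 Proof of Corollary 3.1

The first assertion follows from Theorem 3.1(i). Every fit has $\sum_tw_{0,t}=1$, so (A.1) gives $R_{n,0}\ge cn^{-D}$. Thus $a\le D$ is necessary.

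Given $a\le D$, put $\nu=\max(\nu_*,a/D)$. Since $\rho(\cdot)$ is decreasing, the other two inequalities together are equivalent to $\rho\le\rho(\nu)$. This is sufficient by (3.2) and necessary by Theorem 3.2(i). ∎

### A.5 Proof of Proposition 3.1

For (i), use the notation of Section A.2 with $\nu=1$. We have $\vec\mu_t=(f(x),0)^\top$ for all $t$ beyond a fixed index. For the finitely many other indices, $|b_{t,k}|\le Cd_tr_t^s\le Ch^{s+1}$. Lemma A.2(d) gives the result.

For (ii), we let the shape of the kernel vary with time.

STEP 1: We construct the kernels. For a weight function $g$, put
$$
M(g)=\Big(\int z^{i+k}g(z)\,dz\Big)_{0\le i,k\le p},\qquad \ell(g)=M(g)\mathbf e_0,\qquad q(g)=M(g)^{-1}\mathbf e_j.
$$
Then $\ell(g)^\top q(g)=0$. Let $g_0=1_{[0,1]}$, and call its pair $(\ell_0,q_0)$. The last component of $q_0$ is an entry of the inverse Hilbert matrix, so it is nonzero.

Every orthogonal pair $(\ell,q)$ close enough to $(\ell_0,q_0)$ comes from a bounded positive function on $[0,1]$. To see this, take $\ell$ as the moments of orders $0,\dots,p$. Row $0$ of the equation $Mq=\mathbf e_j$ then holds by orthogonality. Rows $1,\dots,p$ successively determine the moments of orders $p+1,\dots,2p$, continuously in $(\ell,q)$. The polynomial of degree at most $2p$ having these moments on $[0,1]$ is close to $1$, and hence positive.

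Since $p\ge2$, we can fix $\ell_1\perp q_0$ close to $\ell_0$ and not parallel to it. For $\theta<1$, let $(\ell_4,q_4)$ be the pair of $g_4=\theta^{-1}1_{[0,\theta]}$. Let $q_2$ be the projection of $q_0$ on $\{\ell_1,\ell_4\}^\perp$. As $\theta\uparrow1$, $\ell_4\to\ell_0$ and $q_2\to q_0$. So for some $\theta<1$ there are functions $g_1,g_2,g_3$ with the pairs
$$
(\ell_1,q_0),\qquad(\ell_1,q_2),\qquad(\ell_4,q_2).
$$
Continue the sequence by $g_{i+4}(z)=\theta^{-1}g_i(z/\theta)$. Any two consecutive functions share either $\ell$ or $q$, because a common dilation preserves this property.

STEP 2: We define the weights. Put $\Lambda=\theta^{-(2s+1)/4}$. For $t\ge3$, define the stage $i(t)$ by $\Lambda^{i(t)}\le t/\log t<\Lambda^{i(t)+1}$, and put $i(1)=i(2)=0$. Let
$$
\omega_t=\exp(A\log^2t)\,g_{i(t)}(u_t),\qquad A=3/\log\Lambda.
$$
Set $h_t=\theta^{\lfloor i(t)/4\rfloor}$, so that $h=h_n\asymp(\log n/n)^{1/(2s+1)}$. Take $N=n/\log n$, $r_t=h_t/h$, $\kappa_t(z)=hg_{i(t)}(hz)$, and $\lambda_t$ proportional to $\exp(A\log^2t)$. The difference $\log^2n-\log^2t$ is at least $(n-t)/N$, and it is bounded when $n-t\le N/2$. Hence (B1)–(B3) hold.

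Indices before the last two stages satisfy $t\le n/\Lambda$, so $\lambda_t\le Cn^{-3}$. They contribute $O(1/n)$ to all the sums and norms below. On the last two stages, for large $n$, we have $r_t\le C$ and $\vec\mu_t=f(x)\ell(\kappa_t)$. There $\kappa_t$ belongs to a fixed finite set of functions.

STEP 3: If the last two stages share $\ell$, then $b_{t,k}=0$ on them. Lemma A.2(d) gives $R_{n,j}=O(h^{2(s-j)})$.

Otherwise they share $q=q(\kappa_t)$, and $(E\widetilde S)q=f(x)\mathbf e_j+O(1/n)$. On these stages the summands of $\widetilde S$ and their total variance are $O(h^{2s})$. Bernstein's inequality gives $\widetilde S-E\widetilde S=O(h^s\sqrt{\log n})$ almost surely. Hence
$$
\widetilde S^{-1}\mathbf e_j=q/f(x)+O(h^s\sqrt{\log n}).
$$
Insert $\vec\xi_t=\vec\zeta_t+\lambda_t\vec\mu_t$ in (A.3), and use $q^\top\vec\mu_t=0$ on the last two stages. By Lemma A.2(a) and (c),
$$
h^j\|w_j\|_\gamma=O\big(h^s+h^s\sqrt{\log n}\,N^{-D/2}\big)=O(h^s).
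$$
Lemma A.2(b) bounds the bias. ∎

### A.6 Proof of Theorem 4.1

Fix a design for which $S_n$ is eventually invertible. The variable $Z_{n,j}=(\widehat\beta_{n,j}-\beta_j)/R_{n,j}^{1/2}$ is normal with second moment $1$. So $Z_{n,j}=O(\sqrt{\log n})$ almost surely, and (3.2) gives (i).

Normal laws with second moment $1$ have uniformly bounded densities on $[-1/2,1/2]$. By Fatou's lemma, the probability that $Z_{n,j}\to0$ along any fixed subsequence is therefore zero.

Let $b_n>0$. If $R_{n,j}$ is not $o(b_n^2)$, choose a subsequence on which $R_{n,j}/b_n^2$ is bounded below. Then $\widehat\beta_{n,j}-\beta_j=o(b_n)$ would force $Z_{n,j}\to0$ along it, so this event has conditional probability zero. In the same way, if $R_{n,j}$ is not $O(b_n^2)$, the event $\widehat\beta_{n,j}-\beta_j=O(b_n)$ has conditional probability zero. Part (ii) follows from Theorem 3.2(i) by integrating over the design. ∎
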